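# ON DENSITY ESTIMATION AND BEST APPROXIMATION UNDER NIKOLSKII'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

Hasminskii and Ibragimov bounded the $L_p$ risk of density estimation on $R^k$ through the best approximation by functions with spectrum in a parallelepiped. For $1<p<\infty$ we prove such a bound for every linear space satisfying a Nikolskii inequality, with a constant independent of the space and of $k$. For $1<p\le2$ the spectrum may be any open symmetric set of finite measure containing the origin. For each such set the worst-case remainder has the best possible order as the sample size grows. For $p<2$ kernel estimators cannot attain the bound with a constant independent of $k$. For $p>2$ the measure of the spectrum alone does not control the risk.

**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. vectors in $R^k$ with unknown density $f\in L_p$. An estimator $f_n$ is a measurable function of the data with values in $L_p$, not necessarily a density. Its loss is $\|f_n-f\|_p^r$, $r>0$. We put $q=p/(p-1)$ and, for a linear space $\Phi\subset L_p$,
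$$\mathscr E_\Phi(f)=\inf_{g\in\Phi}\|f-g\|_p .$$

Our starting point is Theorem 1 of Hasminskii and Ibragimov (1990), cited below as HI. It concerns the space $\Phi=\mathscr M_{\nu,p}$ of functions with spectrum in $\prod_j[-\nu_j,\nu_j]$. For $p<\infty$ it states that the Vallée Poussin kernel estimator satisfies
$$E_f\|f_n-f\|_p^r\le A(1+\|f\|_p)^{(r+1)/2}\Big[\mathscr E_\Phi(f)^r+\Big(\frac{\nu_1\cdots\nu_k}{n}\Big)^{r/\max(2,q)}\Big].\tag{1.1}$$
The proof needs a linear operator which reproduces $\Phi$, is bounded in $L_p$ and has small variance. This restricts the shape of the spectrum and makes $A$ depend on $k$.

Later work made the choice of smoothing adaptive and treated many more classes of densities [Donoho, Johnstone, Kerkyacharian and Picard (1996), Goldenshluger and Lepski (2011, 2014)]. It still relies on approximation by kernels or wavelets. General spaces are well understood for $p=2$, where orthogonal projection is available [Centsov (1962), Ibragimov and Hasminskii (1982), Birgé and Massart (1998)]. The closest result is Corollary 4 of Baraud (2021). It bounds the $L_2$ risk for a possibly infinite-dimensional space on which the uniform norm is dominated by the $L_2$ norm. Some such condition is needed, since metric dimension alone does not control the $L_2$ risk [Birgé (2014)]. We know of no corresponding result for $1<p<\infty$, $p\ne2$.

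We show that an inequality between norms suffices for all $1<p<\infty$, and that no bounded operator is needed (Theorem 1). In particular, let $1<p\le2$, let $\Phi$ consist of the functions with spectrum in an open symmetric set $\Lambda\ni0$ of finite measure, and let $n\ge4r+2$. Then some estimator satisfies
$$E_f\|f_n-f\|_p^r\le A(p,r)\Big[\mathscr E_\Phi(f)^r+\Big(\frac{\operatorname{meas}\Lambda}{(2\pi)^kn}\Big)^{r/q}\Big].\tag{1.2}$$

Section 3 shows that the remainder in (1.2), with $r=1$, has the right order as $n\to\infty$ for every such $\Lambda$. It also shows that no bound in terms of $\operatorname{meas}\Lambda$ exists for $p>2$. Section 4 shows that for $p<2$ kernel estimators lose a factor exponential in $k$, even for parallelepipeds. Section 5 treats arbitrary finite sets of frequencies on the circle, where the critical exponent is $3$ instead of $2$. The cases $p=1$ and $p=\infty$ of HI are not improved here.

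**2. Upper bounds.** Let $\Phi\subset L_p(R^k)$ be a linear space of bounded real Borel functions. The only assumption is Nikolskii's inequality
$$\sup_x|g(x)|\le D^{1/s}\|g\|_s,\qquad g\in\Phi.\tag{2.1}$$
The same condition is used in the discretization of $L_p$ norms; see Dai, Kosov and Murasko (2026). We write $\tau=D/n$, $P$ for the law of $X_1$, and $P_n$ for the empirical measure.

THEOREM 1. *Let $1<p<\infty$, $r>0$ and $n\ge4r+2$, and let (2.1) hold with $s=\max(p,2)$. There are an estimator $f_n$ and a constant $A$, the latter depending only on $p$ and $r$, such that the following holds for every density $f\in L_p$.*

(i) *If $p\le2$, then*
$$E_f\|f_n-f\|_p^r\le A\big[\mathscr E_\Phi(f)^r+\sigma^r\big],\qquad \sigma^p=\int\min\{\tau^{p-1}f,(\tau f)^{p/2}\}\,dx.$$
*Here $\sigma\le\tau^{1/q}$ and $\sigma\le\tau^{1/2}(\int f^{p/2})^{1/p}$.*

(ii) *If $p>2$, then*
$$E_f\|f_n-f\|_p^r\le A\big[\mathscr E_\Phi(f)^r+\|f\|_p^{r(1-q/2)}\tau^{r/2}+\tau^{r/q}\big].$$

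The estimator is built from tests between pairs $g,h\in\Phi$. The natural test function is $|g-h|^{p-1}\operatorname{sign}(g-h)$ [Yatracos (1985) for $p=1$, Baraud (2021) in general]. We modify it to control its fluctuations uniformly. For $p\le2$ we flatten it below the local noise level. For $p>2$ we redraw its level sets with the help of half of the sample.

Two lemmas prepare the second case. In both, (2.1) holds with some $s\ge2$, and $B=\{g\in\Phi:\|g\|_s\le1\}$. The first obtains a covering from a mistake bound, an idea of Zhang (2002).

LEMMA 1. *Let $\delta>0$ and let $d\ge2^{s-1}D\delta^{-s}$ be a positive integer. For any $x_1,\dots,x_m$, the set $\{(b(x_1),\dots,b(x_m)):b\in B\}$ is covered by at most $(2e(1+m/d))^d$ cubes of side $2\delta$.*

PROOF. By (2.1), Cauchy sequences of $\Phi$ in $L_s$ converge uniformly, so we may assume $\Phi$ closed in $L_s$. Given $b\in B$, we visit the points in order. We maintain a closed convex set $\mathscr C\ni b$, initially $\Phi$, and its element $g$ of least $L_s$ norm.

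If $|b(x_i)-g(x_i)|\le\delta$, we record $g(x_i)$, write the letter $0$ and move to the next point. Otherwise we write the sign $\pm$ of $b(x_i)-g(x_i)$, intersect $\mathscr C$ with $\{u:\pm(u(x_i)-g(x_i))\ge\delta\}$, and stay at $x_i$.

After such a cut, the new minimizer $g'$ satisfies $\|g'-g\|_s^s\ge\delta^s/D$ by (2.1). Also $\|(g+g')/2\|_s\ge\|g\|_s$, because the midpoint lies in the old set. Clarkson's inequality gives
$$\|g'\|_s^s\ge\|g\|_s^s+2^{1-s}\delta^s/D.$$
All these norms are at most $\|b\|_s\le1$, so there are at most $d$ cuts.

The recorded vector is within $\delta$ of $(b(x_i))$ and is determined by the written word. Padding the words with zeros to length $m+d$, we count at most $\sum_{i\le d}\binom{m+d}{i}2^i\le(2e(1+m/d))^d$ of them. □

The next lemma chooses a set between $\{b>2t\}$ and $\{b>t\}$. In learning theory such a choice is called a disambiguation [Alon, Hanneke, Holzman and Moran (2021)]. Approximate disambiguations and their use at a sequence of scales appear in Alon, Hanneke, Moran and Waknine (2026) and Zou (2026). We need exact inclusions, with $P$ unknown.

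LEMMA 2. *Let $F\subset B$ be countable, $0<\gamma<1$ and $\tau^{1/s}\le t\le D^{1/s}$. Let $Y_1,\dots,Y_n$ be a second, independent sample from $P$. From this sample one can construct sets $S_t(b)$, $b\in F$, such that*
$$\{b>2t\}\subset S_t(b)\subset\{b>t\}\tag{2.2}$$
*and, with $w_t=\sup_{b\in F}P\{b>t\}$,*
$$E\sup_{b\in F}|(P_n-P)S_t(b)|\le C(s,\gamma)\big[(\tau t^{-s}w_t^{1-\gamma})^{1/2}+(\tau t^{-s})^{1-\gamma}\big].$$

PROOF. Put $d=\lceil Dt^{-s}\rceil$, so that $d\le\min(n,2Dt^{-s})$. Fix an integer $\kappa$ with $\gamma(\kappa-s-1)>s+1$. Let
$$\delta_j=2^{-j}t/48,\qquad m_j=2^{\kappa j}d,\qquad 0\le j\le J,$$
where $J$ is the last index with $m_J\le n$. By Lemma 1, on any $2m_j$ points $B$ is covered by at most $e^{H_j}$ cubes of side $2\delta_j$, where $H_j=Cd2^{(s+1)j}\ge1$.

Run through $F$ in a fixed order. Retain an element if it differs from each previously retained one by more than $2\delta_j$ at one of $Y_1,\dots,Y_{m_j}$. At most $e^{H_j}$ elements are retained. Let $b_j$ be the first of them within $2\delta_j$ of $b$ at all these points, and put $G_j(b)=\{|b-b_j|>6\delta_j\}$. We claim that
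$$E\sup_bP(G_j(b))\le E\sup_bP_n(G_j(b))\le CH_j/m_j.\tag{2.3}$$

The first inequality is Jensen's. In the second, by averaging over subsamples, we may replace $P_n$ by the empirical measure of $X_1,\dots,X_{m_j}$. We use the double sample argument of Vapnik and Chervonenkis. Suppose that some $G_j(b)$ contains at least $l$ of these points. Then some $u\in F-F\subset2B$ satisfies $|u(Y_i)|\le2\delta_j$ for all $i\le m_j$, and $|u(X_i)|>6\delta_j$ for at least $l$ indices.

Fix the $2m_j$ points and exchange $X_i$ with $Y_i$ independently with probability $1/2$. On these points $u$ is within $2\delta_j$ of one of at most $e^{H_j}$ fixed vectors. That vector has at least $l$ coordinates of modulus greater than $4\delta_j$, and all such coordinates must fall in the $X$ sample. The probability of the event is therefore at most $\min(1,e^{H_j}2^{-l})$. Summation over $l$ proves (2.3).

Put $a_0=0$ and $a_j=a_{j-1}+6\delta_{j-1}+6\delta_j$, so that $a_j+6\delta_j\le t/2$. Starting from $A_{-1}=\varnothing$, define
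$$A_j=\big(A_{j-1}\cup\{b_j>\tfrac32t+a_j\}\big)\cap\{b_j>\tfrac32t-a_j\},$$
$$S_t(b)=\big(A_J\cup\{b>2t\}\big)\cap\{b>t\}.$$
Then (2.2) holds, and
$$\{b_j>\tfrac32t+a_j\}\subset A_j\subset\{b_j>\tfrac32t-a_j\}\subset\{b_j>t\}.$$
Outside $G_{j-1}\cup G_j$ we have $|b_j-b_{j-1}|\le a_j-a_{j-1}$. Outside $G_J$ we have $|b-b_J|\le t/2-a_J$. Hence
$$A_j\triangle A_{j-1}\subset G_{j-1}\cup G_j\quad(j\ge1),\qquad S_t(b)\triangle A_J\subset G_J.$$
So $v_j=\sup_bP(A_j\triangle A_{j-1})$ satisfies, for all $j\ge0$,
$$Ev_j\le C\min\{w_t,2^{-(\kappa-s-1)j}\}\le Cw_t^{1-\gamma}2^{-\gamma(\kappa-s-1)j}.$$

Given the $Y$ sample, the function $1_{A_j}-1_{A_{j-1}}$ is determined by $b_0,\dots,b_j$, so there are at most $e^{2H_j}$ such functions. By Bernstein's inequality and the union bound, the conditional mean of their largest empirical deviation is at most $C[(v_jH_j/n)^{1/2}+H_j/n]$. Summing, and using (2.3) for the last correction, we get
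$$E\sup_b|(P_n-P)S_t(b)|\le C\sum_{j=0}^J\Big[\Big(\frac{H_jEv_j}{n}\Big)^{1/2}+\frac{H_j}{n}\Big]+C\frac{H_J}{m_J}.$$
By the choice of $\kappa$, the square roots sum to at most $C(dw_t^{1-\gamma}/n)^{1/2}$. Since $2^{-\kappa}n<m_J\le n$, the other terms total at most $C(d/n)^{1-(s+1)/\kappa}\le C(d/n)^{1-\gamma}$. □

PROOF OF THEOREM 1. It suffices to treat $r=1$ and $n\ge2$, by the median device of Nemirovskii and Yudin (1983). Indeed, form $l=2\lfloor r\rfloor+1$ estimators from disjoint groups of $\lfloor n/l\rfloor\ge2$ observations, each with mean error at most $R$. Select the one which is the centre of the smallest $L_p$ ball containing a majority of them. If a majority is within $x$ of $f$, the selected one is within $3x$. So its error exceeds $3x$ with probability at most $2^l(R/x)^{\lfloor r\rfloor+1}$, and its $r$th moment is at most $C(r)R^r$. From now on $C$ depends only on $p$.

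*The estimator.* We use the selection rule of Birgé (2006). Let $\Phi_0$ be a countable, enumerated, $L_p$-dense subset of $\Phi$. For $g,h\in\Phi_0$ we shall choose bounded functions $\psi_{gh}=-\psi_{hg}\in L_q$. Put
$$W(g,h)=P_n\psi_{gh}-\tfrac12\int(g+h)\psi_{gh},\qquad \rho(h)=\sup\{\|g-h\|_p:g\in\Phi_0,\ W(g,h)\ge0\}.$$
Since $W$ is antisymmetric, $\|g-h\|_p\le\max\{\rho(g),\rho(h)\}$.

If $\inf\rho>0$, let $f_n$ be the first element with $\rho\le2\inf\rho$. Otherwise the first elements with $\rho<1/j$, $j\ge1$, form a Cauchy sequence, and $f_n$ is its limit. In both cases, for any fixed $h\in\Phi_0$ and $\varepsilon=\|f-h\|_p$,
$$\|f_n-f\|_p\le\varepsilon+2\rho(h).$$
It remains to bound $E\rho(h)$ and take the infimum over $h$. We use the identity
$$W(g,h)=(P_n-P)\psi_{gh}+\int(f-h)\psi_{gh}-\tfrac12\int(g-h)\psi_{gh}.\tag{2.4}$$

*Assertion* (i). Let $T(y)=\min\{y_+,(\tau y_+)^{1/2}\}$. This function is nondecreasing and 1-Lipschitz, and $\|T(f)\|_p\le\sigma$. Hence $\|T(h)\|_p\le\sigma+\varepsilon$. Define
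$$\psi_{gh}=(g-h)\max\{|g-h|,T(\min(g,h))\}^{p-2},$$
with value $0$ where $g=h$. For $b=g-h$ we have $|\psi_{gh}|\le|b|^{p-1}$ and $b\psi_{gh}\ge|b|^p-T(h)^p$. Put
$$\xi=\sup_{g\in\Phi_0}\big[(P_n-P)\psi_{gh}-\tfrac14\|b\|_p^p\big]\ge0.$$
By (2.4), $W(g,h)\ge0$ implies
$$\tfrac14\|b\|_p^p\le\xi+\varepsilon\|b\|_p^{p-1}+\tfrac12(\sigma+\varepsilon)^p.$$
Thus $\rho(h)^p\le C[\xi+(\sigma+\varepsilon)^p]$, and it is enough to prove
$$E\xi\le C(\sigma+\varepsilon)^p.\tag{2.5}$$

Write $\psi_{gh}(x)=\Psi_x(b(x))$, where
$$\Psi_x(u)=uM_x(u)^{p-2},\qquad M_x(u)=\max\{|u|,T(h(x)+\min(u,0))\}.$$
The function $M_x$ is 1-Lipschitz and $M_x(u)\ge\max\{|u|,T(h(x))/2\}$. So $\Psi_x$ is continuous, locally Lipschitz away from $0$, and $|\Psi_x'|\le2M_x^{p-2}$ almost everywhere. Put
$$S=\max\{\tau,(\tau f)^{1/2}\},\qquad G=\{f\ge\tau,\ h\ge f/2\},\qquad U=S1_{G^c}.$$
Let $[u]_x$ be the truncation of $u$ to $[-U(x),U(x)]$, and let $\chi_x(u)=\Psi_x(u)-\Psi_x([u]_x)$.

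On $G$ we have $T(h)\ge T(f)/2=S/2$, so $M_x\ge S(x)/4$. Off $G$, the function $\chi_x$ varies only where $|u|\ge S(x)$. In both cases $\chi_x$ has Lipschitz constant at most $8S(x)^{p-2}$.

The discarded part obeys $|\Psi_x([u]_x)|\le U(x)^{p-1}$, so it contributes at most $2PU^{p-1}$ to $E\xi$. Where $h<f/2$ we have $f\le2|f-h|$. Hölder's inequality therefore gives
$$PU^{p-1}\le\tau^{p-1}\int_{f<\tau}f+2\int_{f\ge\tau}|f-h|(\tau f)^{(p-1)/2}\le\sigma^p+2\varepsilon\sigma^{p-1}.\tag{2.6}$$

For the Lipschitz part, note that $\Phi\subset L_2$. Take an orthonormal system $\phi_j\in\Phi$ which is complete in $\Phi$. By (2.1), $\sum_j\phi_j(x)^2\le D$ and the expansions of elements of $\Phi$ converge uniformly. So $K(x,y)=\sum_j\phi_j(x)\phi_j(y)$ is symmetric and
$$|K|\le D,\qquad\int K(x,y)^2dy\le D,\qquad b(x)=\int K(x,y)b(y)\,dy\quad(b\in\Phi).$$

Let $e_i$ be independent random signs. We use the contraction principle in the following form [Meir and Zhang (2003)]: if $\chi_i$ is $L_i$-Lipschitz, then over any set of pairs $(u,c)\in R^n\times R$,
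$$E\sup\Big[\sum e_i\chi_i(u_i)+c\Big]\le E\sup\Big[\sum e_iL_iu_i+c\Big].$$
Put $Z(y)=n^{-1}\sum_ie_iS(X_i)^{p-2}K(X_i,y)$. Symmetrization, contraction and Young's inequality yield
$$E\xi\le2PU^{p-1}+2E\sup_b\Big[8\int Zb-\tfrac18\|b\|_p^p\Big]\le2PU^{p-1}+CE\|Z\|_q^q.\tag{2.7}$$

Rosenthal's (1970) inequality states that, for independent centred $\zeta_i$ and $q\ge2$,
$$E\Big|\sum\zeta_i\Big|^q\le C(q)\Big[\Big(\sum E\zeta_i^2\Big)^{q/2}+\sum E|\zeta_i|^q\Big].$$
Apply it to $Z(y)$ and integrate in $y$. We use $\int|K(x,y)|^qdy\le D^{q-1}$ and, for $a\ge0$,
$$\Big(\int a(x)K(x,y)^2dx\Big)^{q/2}\le D^{q/2-1}\int a(x)^{q/2}K(x,y)^2dx.$$
The result is
$$E\|Z\|_q^q\le C\int\big[(\tau f)^{q/2}+\tau^{q-1}f\big]S^{(p-2)q}dx.$$
Since $\tau f\le S^2$ and $\tau\le S$, the bracket is at most $2\tau fS^{q-2}$. Since $(p-1)q=p$, the integral is at most $2\int\tau fS^{p-2}=2\sigma^p$. With (2.6) and (2.7), this proves (2.5).

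*Assertion* (ii). Split the sample into two parts of equal size, dropping one observation if necessary. This changes $\tau$ by a bounded factor, so we may denote the parts by $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$.

Let $F$ consist of the functions $b=(g-h)/\|g-h\|_p$ with distinct $g,h\in\Phi_0$. Let $t$ run over the numbers $2^j$, $j\in\mathbb Z$. For $\tau^{1/p}\le t\le D^{1/p}$, take $S_t(b)$ from Lemma 2 with $s=p$ and $\gamma=1/(2p)$. For the other $t$ put $S_t(b)=\{b>t\}$; this set is empty when $t>D^{1/p}$. Define $\psi_{gg}=0$ and
$$\psi_{gh}=\sum_tt^{p-1}\big(1_{S_t(b)}-1_{S_t(-b)}\big).$$

By (2.2), $\psi_{gh}$ has the sign of $b$, and $(|b|/4)^{p-1}\le|\psi_{gh}|\le2|b|^{p-1}$. Thus $\|\psi_{gh}\|_q\le2$ and $\int b\psi_{gh}\ge4^{1-p}$. By (2.4),
$$\rho(h)\le C(\varepsilon+\xi),\qquad \xi=\sup_g|(P_n-P)\psi_{gh}|.$$
The set $\{b>t\}$ has measure at most $t^{-p}$, so Hölder's inequality gives
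$$w_t\le\min\{1,\|f\|_pt^{1-p}\}.\tag{2.8}$$
By Lemma 2,
$$E\xi\le2\sum_{t<\tau^{1/p}}t^{p-1}+C\tau^{1/2}\sum_tt^{p/2-1}w_t^{(1-\gamma)/2}+C\tau^{1-\gamma}\sum_{t\ge\tau^{1/p}}t^{-1/2}.$$
The first and third terms are at most $C\tau^{1/q}$.

In the second sum insert (2.8), and put $t_*=\|f\|_p^{1/(p-1)}$. Below $t_*$ the exponent of $t$ is $p/2-1>0$. Above $t_*$ it is $(\gamma(p-1)-1)/2<0$. The sum is therefore at most $Ct_*^{p/2-1}=C\|f\|_p^{1-q/2}$. □

EXAMPLE 1. Let $\Lambda\subset R^k$ be symmetric, open or compact, and of finite measure. Put $N(\Lambda)=(2\pi)^{-k}\operatorname{meas}\Lambda$. Let $\Phi_\Lambda$ consist of the real continuous $g\in L_2\cap L_p$ whose Fourier transform $\hat g$ vanishes almost everywhere off $\Lambda$. Write $\mathscr E_\Lambda$ for the corresponding best approximation.

The Cauchy–Schwarz inequality gives $\|g\|_\infty^2\le N(\Lambda)\|g\|_2^2$. So for $p\le2$ we can take $D=N(\Lambda)$, which proves (1.2).

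For $p>2$ let $m=\lceil p/2\rceil$, and suppose that the sum $\Lambda_m=\Lambda+\dots+\Lambda$ of $m$ copies has finite measure. The classical argument applied to $g^m$ gives
$$\|g\|_\infty^{2m}\le N(\Lambda_m)\|g\|_\infty^{2m-p}\|g\|_p^p.$$
So we can take $D=N(\Lambda_m)$, which equals $m^kN(\Lambda)$ for convex $\Lambda$.

By the Paley–Wiener theorem, the same computation applies to the real functions of $\mathscr M_{\nu,p}$ and gives $D=(\lceil p/2\rceil/\pi)^k\nu_1\cdots\nu_k$. Thus, for $n\ge\max(4r+2,\nu_1\cdots\nu_k)$, our estimator satisfies (1.1), with no factor depending on $\|f\|_p$ in front of $\mathscr E_\Phi(f)$. For $1<p\le6$ we have $D\le\nu_1\cdots\nu_k$, so (1.1) itself then holds with $A$ independent of $k$.

EXAMPLE 2. Let $p\le2$, and let $\Phi\subset L_p$ be spanned by any $N$ orthonormal functions bounded by $L$. Then $D=L^2N$ is admissible. If $f$ is supported on a set of measure one, Theorem 1 gives
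$$E_f\|f_n-f\|_p\le A(p)\big[\mathscr E_\Phi(f)+L(N/n)^{1/2}\big].$$
This extends Centsov's bound to $1<p<2$, whatever the $L_p$ norm of the projection onto $\Phi$ may be.

**3. Lower bounds.** We first show that no special structure of the spectrum reduces the order of the remainder in (1.2), even if a larger constant is allowed in front of the approximation term.

THEOREM 2. *For every $A>0$ there is $c(A)>0$ with the following property. If $1<p\le2$, and $\Lambda\subset R^k$ is open, symmetric, contains $0$ and has $N=N(\Lambda)<\infty$, then*
$$\liminf_{n\to\infty}\Big(\frac nN\Big)^{1/q}\inf_{f_n}\sup_f\big[E_f\|f_n-f\|_p-A\mathscr E_\Lambda(f)\big]\ge c(A),$$
*where $f$ runs over the densities in $L_p$.*

PROOF. Choose a symmetric finite union of closed cubes $\Lambda'\subset\Lambda$ with $0\in\Lambda'$ and $N(\Lambda')>N/2$. Let $Q=[0,T]^k$ have volume $v=2n/N$. Write $|\cdot|_s$ for the $L_s$ norm under the uniform probability on $Q$.

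The number $M$ of nonzero points of $(2\pi/T)\mathbb Z^k$ in $\Lambda'$ is asymptotic to $vN(\Lambda')$, so $M\ge n$ for large $n$. The sines and cosines with these frequencies give a system $\phi_1,\dots,\phi_M$, orthonormal for $|\cdot|_2$, with zero means and $\sum\phi_j^2\equiv M$.

For $0<a\le1/4$ and $\theta\in\{-1,1\}^M$ put $h_\theta=aM^{-1/2}\sum\theta_j\phi_j$. Let $\bar h_\theta$ be its truncation to $[-1/4,1/4]$, and let $u_\theta$ be $\bar h_\theta$ minus its mean over $Q$. Then $|u_\theta|\le1/2$, and
$$f_\theta=v^{-1}(1+u_\theta)1_Q$$
is a density. Below, $E$ includes averaging over uniform $\theta$, and $C$ is absolute. Since $|\bar h_\theta-h_\theta|\le4^3h_\theta^4$, Khinchine's inequality gives
$$E|u_\theta-h_\theta|_2^2\le E|\bar h_\theta-h_\theta|_2^2\le Ca^8.\tag{3.1}$$

Take a real Schwartz function $\chi$ such that $\hat\chi$ equals $1$ on $\Lambda'$ and has support in $\Lambda$. Then $g_\theta=\chi*((1+h_\theta)1_Q)\in\Phi_\Lambda$, and $\chi*(1+h_\theta)=1+h_\theta$. Hence
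$$g_\theta(x)-(1+h_\theta(x))1_Q(x)=\int\chi(y)(1+h_\theta(x-y))\big(1_Q(x-y)-1_Q(x)\big)dy.$$
We have $Eh_\theta(x)^2=a^2$. By the inequalities of Minkowski and Jensen, the mean $L_p$ norm of this difference is at most
$$2\int|\chi(y)|\operatorname{meas}(Q\triangle(Q+y))^{1/p}dy=o(v^{1/p}).$$
Together with (3.1), this yields
$$E\mathscr E_\Lambda(f_\theta)\le v^{-1/q}(Ca^4+o(1)).\tag{3.2}$$

We bound the risk by the method of Assouad (1983). Given $f_n$, let $\tilde u$ be the truncation of $vf_n-1$ to $[-1/2,1/2]$. As $|\tilde u-u_\theta|\le1$,
$$\|f_n-f_\theta\|_p\ge v^{-1/q}|\tilde u-u_\theta|_1\ge v^{-1/q}|\tilde u-u_\theta|_2^2.$$
If $\theta$ and $\theta'$ differ in one coordinate, then $|u_\theta-u_{\theta'}|_2\le2aM^{-1/2}$. The Kullback divergence between the laws of the two samples is then at most $8na^2/M\le1/2$. Their total variation distance is therefore at most $1/2$.

It follows that each coefficient $a\theta_jM^{-1/2}$ is estimated with mean squared error at least $a^2/(4M)$. Bessel's inequality gives $E|\tilde u-h_\theta|_2^2\ge a^2/4$. By (3.1),
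$$E\|f_n-f_\theta\|_p\ge v^{-1/q}(a^2/8-Ca^8).\tag{3.3}$$
Subtract $A$ times (3.2) and choose $a=a(A)$ small. Since $v^{-1/q}\ge\frac12(N/n)^{1/q}$, the theorem follows. □

For $p>2$, the number $D$ in Theorem 1 cannot be replaced by $N(\Lambda)$. The analytic fact behind this is essentially the existence of Katznelson's (1964) sets of uniqueness. We include a proof.

THEOREM 3. *Let $2<p<\infty$ and $\eta>0$. There is an open symmetric $\Lambda\subset R^k$ with $0\in\Lambda$ and $N(\Lambda)<\eta$ such that, for all $n$,*
$$\inf_{f_n}\sup\big\{E_f\|f_n-f\|_p:\ f\le2,\ \mathscr E_\Lambda(f)=0\big\}\ge c,$$
*where $c>0$ is absolute.*

PROOF. We construct $\Lambda$ so that $\Phi_\Lambda$ is dense in $L_p$. The assertion then follows from (3.3) with $Q=[0,1]^k$ and any symmetric set of $M\ge n$ nonzero frequencies. Indeed, the proof of (3.3) used neither $\Lambda$ nor $p\le2$.

Let $\phi$ be a real Schwartz function with spectrum in $[-R,R]^k$. For an integer $J$ put $\alpha=J^{-p/2}$. Let $\omega$ be the $2\pi$-periodic function equal to $(2\pi/\alpha)(1-|z|/\alpha)_+$ on $[-\pi,\pi]$. Its Fourier coefficients satisfy $c_0=1$, $0\le c_l\le1$ and $\sum c_l=2\pi/\alpha$.

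Choose positive $\lambda_1,\dots,\lambda_J$ with irrational ratios and set
$$g(x)=J^{-1}\sum_{j=1}^J\sum_{l\in\mathbb Z}c_l\,\phi(x_1+lT\lambda_j,x_2,\dots,x_k).$$
Then $\hat g(z)=\hat\phi(z)J^{-1}\sum_j\omega(T\lambda_jz_1)$, so
$$\limsup_{T\to\infty}\operatorname{meas}\{\hat g\ne0\}\le(2R)^kJ\alpha/\pi=(2R)^kJ^{1-p/2}/\pi.$$
As $T\to\infty$, the translates with $l\ne0$ move apart. Since $\sum c_l<\infty$,
$$\lim_{T\to\infty}\|g-\phi\|_p^p=J^{1-p}\sum_{l\ne0}c_l^p\,\|\phi\|_p^p\le2\pi J^{1-p/2}\|\phi\|_p^p.$$
Both bounds tend to zero as $J\to\infty$.

Apply this to a sequence $\phi_i$ dense in $L_p$. We obtain $g_i$ with $\|g_i-\phi_i\|_p\to0$ and $\sum_iN(\{\hat g_i\ne0\})<\eta/2$. Let $\Lambda$ be the union of the open symmetric sets $\{\hat g_i\ne0\}$ and a small ball about $0$. □

**4. An illustration.** For $p<2$ the bound (1.2) cannot be obtained by a better choice of kernel, even for densities with no approximation error. Let $\Sigma_\Lambda$ be the set of densities in $\Phi_\Lambda$, and let $K_\Lambda$ be the inverse Fourier transform of $1_\Lambda$.

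THEOREM 4. *Let $1<p<2$, let $\Lambda\ni0$ be bounded, open and symmetric, and put $N=N(\Lambda)$. For any nonrandom $K_n\in L_p$, the estimators $\tilde f_n(x)=n^{-1}\sum_iK_n(x-X_i)$ satisfy*
$$\liminf_{n\to\infty}\Big(\frac nN\Big)^{1/q}\sup_{f\in\Sigma_\Lambda}E_f\|\tilde f_n-f\|_p\ge\frac{N^{1/p}}{\|K_\Lambda\|_q}.\tag{4.1}$$

PROOF. Suppose that the normalized risk is at most $L$ along a subsequence. Take a Schwartz density $f^0$ with spectrum in a ball about $0$ contained in $\Lambda$. For $T\ge1$ put $f^T=T^{-k}f^0(\cdot/T)\in\Sigma_\Lambda$.

Fix $n$ and let $T\to\infty$. Then $\|f^T\|_p\to0$. A sample from $f^T$ is $T$ times a sample from $f^0$, so its points move apart and $\|\tilde f_n\|_p\to n^{-1/q}\|K_n\|_p$ almost surely. Fatou's lemma gives $\|K_n\|_p\le LN^{1/q}$.

Let $K$ be a weak limit point of these kernels. For $f\in\Sigma_\Lambda$ we have $\|K_n*f-f\|_p\le E_f\|\tilde f_n-f\|_p\to0$, so $K*f=f$.

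For $z\in\Lambda$ and large $T$, the density proportional to $f^T(x)(1+\cos(z\cdot x))$ belongs to $\Sigma_\Lambda$, and its Fourier transform is nonzero near $z$. Hence $\hat K=1$ almost everywhere on $\Lambda$. Finally,
$$N=\int KK_\Lambda\le LN^{1/q}\|K_\Lambda\|_q.\qquad\square$$

For a parallelepiped, the right side of (4.1) equals
$$\Big(\int_{-\infty}^\infty\Big|\frac{\sin\pi x}{\pi x}\Big|^qdx\Big)^{-k/q}.$$
The integral is less than $1$ because $q>2$, so the loss is exponential in $k$.

The loss is unbounded in dimension one as well. Let $\Lambda$ be the union of the open intervals of length $2$ centred at $0,\pm4,\dots,\pm4^J$. Then $N=(2J+1)/\pi$ and
$$K_\Lambda(x)=\frac{\sin x}{\pi x}\Big(1+2\sum_{j=1}^J\cos4^jx\Big).$$
The $L_q$ and $L_2$ norms of a lacunary sum over a period are equivalent [Zygmund (1959), Chapter V]. So $\|K_\Lambda\|_q\le C(p)N^{1/2}$, and the right side of (4.1) is at least $c(p)N^{1/p-1/2}$. In both examples, the estimator of Theorem 1 has normalized risk at most $A(p,1)$.

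**5. Further results.** Consider densities on the circle with normalized Lebesgue measure. Let $\Gamma\subset\mathbb Z$ be symmetric, with $N$ elements. Let $\mathscr E_\Gamma$ be the best $L_p$ approximation by real trigonometric polynomials with frequencies in $\Gamma$.

The proofs of Section 2 apply without change on the circle, and (2.1) holds with $s=2$ and $D=N$. This settles the upper bound for $1<p\le2$. Because the measure is now finite, the number of frequencies remains sufficient for some larger $p$.

THEOREM 5. (i) *Let $2<p<3$, $r>0$ and $n\ge\max(N,4r+2)$. For every $\Gamma$ there is an estimator such that, for all densities $f\in L_p$,*
$$E_f\|f_n-f\|_p^r\le A(p,r)\big[\mathscr E_\Gamma(f)^r+(1+\|f\|_p)^{r/2}(N/n)^{r/2}\big].$$

(ii) *Let $3<p<\infty$. There are symmetric sets $\Gamma_n\ni0$ with $o(n)$ elements, and densities $f^{(n)}$ bounded in $L_p$, such that $\mathscr E_{\Gamma_n}(f^{(n)})\to0$ and, for every $r>0$,*
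$$\liminf_{n\to\infty}\inf_{f_n}\max_{f\in\{1,f^{(n)}\}}E_f\|f_n-f\|_p^r>0.$$
*Thus the inequality in* (i) *fails for $p>3$.*

PROOF. (i) Repeat the proof of Theorem 1(ii). Now $\|b\|_2\le\|b\|_p=1$ for $b\in F$. So Lemma 2 applies with $s=2$, $D=N$ and $\gamma=(3-p)/4$, for $\tau^{1/2}\le t\le N^{1/2}$. We obtain
$$E\xi\le2\sum_{t<\tau^{1/2}}t^{p-1}+C\tau^{1/2}\sum_tt^{p-2}w_t^{(1-\gamma)/2}+C\tau^{1-\gamma}\sum_{t\ge\tau^{1/2}}t^{p-3+2\gamma}.$$
The first and third terms are at most $C\tau^{(p-1)/2}$.

After (2.8) is inserted in the second sum, the exponent of $t$ is $p-2>0$ below $t_*$, and $(p-3+\gamma(p-1))/2<0$ above $t_*$. This sum is therefore at most $C\|f\|_p^{(p-2)/(p-1)}$. The assertion follows because $(p-2)/(p-1)<1/2$, $p>2$ and $N\le n$.

(ii) Let $m=\lceil n^q\rceil$. The Fejér kernel $F_m=1+\sum_{0<l<m}2(1-l/m)\cos lx$ is a density with $\|F_m\|_p\asymp m^{1/q}$. Put
$$f^{(n)}=1+(F_m-1)/(4n).$$
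Then $\|f^{(n)}-1\|_p\asymp1$, while the total variation distance between the laws of the two samples is at most $1/4$. This gives the lower bound on the risk.

Since $q<3/2$, we can choose $a$ with $2(q-1)<a<1$. Let $\zeta_l$ be independent Bernoulli variables with mean $n^a/m$, and put
$$g(x)=1+mn^{-a}\sum_{0<l<m}2\zeta_l(1-l/m)\cos lx.$$
Rosenthal's inequality with exponent $p$, applied at each $x$, gives $E\|g-F_m\|_p\le Cmn^{-a/2}$. By Markov's inequality, some realization has $\sum\zeta_l\le3n^a$ and $\|g-F_m\|_p\le3Cmn^{-a/2}$.

Let $\Gamma_n$ be the spectrum of this realization. It has $O(n^a)$ elements, and $\mathscr E_{\Gamma_n}(f^{(n)})=O(n^{q-1-a/2})\to0$. □

**6. Remarks and problems.**

1. Our constants are not uniform as $p\to1$ or $p\to\infty$. The case $p=3$ of Theorem 5 is left open.
2. For $p>2$ we do not claim that the remainder in Theorem 1 is optimal for every $\Phi$. It would be interesting to find a characteristic of $\Lambda$ which gives matching bounds there, as the measure does for $p\le2$.
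3. The space $\Phi$ is fixed in advance, and no efficient algorithm for computing the estimator is offered. A natural next problem is to choose among arbitrary spectra from the data, keeping the constants independent of $k$.
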